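\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cP}{{\cal P}}

\title{Counting Stable Agreements and the Cost of a Compromise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Lehmann's agreement problem two parties, each described by a coherent (path independent) choice function, must agree on a subset of a set of $n$ contracts. They may sign any number of these contracts. Each party has a best stable agreement, which can be found with $O(n)$ calls to the choice functions. Any other stable agreement is called here a {\em compromise}. This paper asks how many compromises there can be and what it costs to learn whether there is one. Both answers are governed by the golden ratio $\varphi = 1.618\ldots$. There are at most $\varphi^{n}$ stable agreements, and an explicit pair of choice functions has $\varphi^{n-o(n)}$ of them. All stable agreements can be listed with $O(\varphi^{n})$ calls. Deciding whether a compromise exists requires, in the worst case, $\varphi^{n-o(n)}$ calls or bits of communication, even with randomization. So does estimating the size of the largest stable agreement within any factor $o(n)$. In one-to-many matching the base of the exponential, for the number of stable agreements and for the number of calls needed to detect a compromise, is $3^{1/3} = 1.442\ldots$. A distributive lattice of stable agreements has at most $3^{n/3}$ elements.
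\end{abstract}

\section{Introduction} \label{sec:intro}
Gale and Shapley~\cite{GS} showed that each side of a marriage market has a best stable matching. This remains true in far more general markets with substitutable preferences~\cite{Blair, Fleiner, HM}. Lehmann~\cite{Lehmann} presents such a market as a negotiation between two parties, each holding one coherent choice function on an unstructured set of contracts; see also~\cite{DK}. He stresses that the parties can reach a stable agreement after sharing a polynomial amount of information, whereas an efficient allocation may require exponential communication~\cite{NS}. The agreement they reach, however, is the best one for one party and the worst one for the other. Two parties of comparable strength will want to know what lies in between.

For marriage much is known. Knuth~\cite{Knuth} asked for the largest number of stable matchings of $N$ men and $N$ women. An exponential bound was proved in~\cite{KOW} and its base has been lowered to $2.999$ in~\cite{KWY}. Closer to our point of view, Xu~\cite{Xu} proved the sharp bound $2^{m/4}$ in terms of the number $m$ of pairs that occur in stable matchings. A quadratic lower bound on the communication needed to find a stable marriage was derived from set disjointness in~\cite{GNOR}.

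For choice functions, the algorithms of~\cite{BJNO} and~\cite{FZ} list the stable matchings or optimize over them, but they assume at least that an agent who is offered more never signs fewer contracts. An earlier listing algorithm that did without this assumption is shown in~\cite{BJNO} to miss some solutions. En and Faenza~\cite{EF} proved that, without it, every finite lattice is a lattice of stable matchings and finding a stable matching of minimum cost is NP-hard. Exponential bounds on oracle calls are known for testing stability in trading networks that are not two-sided~\cite{FJST}. None of these works determines the growth rate of the number of stable agreements, or of the cost of finding them.

The closest precedent for our answer comes from extremal set theory. K\"orner and Simonyi~\cite{KoSi} considered families of pairs $(E_{i}, F_{i})$ of disjoint subsets of an $n$-set such that, for $i \neq j$, neither $E_{i}$ nor $F_{i}$ is included in $E_{j} \cup F_{j}$. The largest such family has $\varphi^{n+o(n)}$ members. Pairwise incomparable stable agreements yield such a family, the pair attached to an agreement being the further contracts that each side desires. In the other direction, we borrow from Gargano, K\"orner and Vaccaro~\cite{GKV} the idea of a chain of blocks that can be decoded from either end. What has to be supplied here is a pair of coherent choice functions that makes all those chains stable, lets each party veto any of them privately, and has no other compromise.

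\section{About this paper} \label{sec:this}
\subsection{Goals and summary}
Let $\varphi = (1+\sqrt{5})/2$. Throughout, $n$ is the number of contracts, not of agents. For two coherent choice functions we prove the following.
\begin{enumerate}
\item The largest possible number of stable agreements is at most $\varphi^{n}$ and at least $\varphi^{n} e^{-O(\sqrt{n \log n})}$ (Theorems~\ref{the:upper} and~\ref{the:lower}).
\item For $1 \leq k \leq n-2$, the stable agreements of size $k$ are at most as numerous as the facets of the cyclic polytope with $n$ vertices in dimension $n-k$. This is tight up to a factor $n^{O(\sqrt{n})}$ (same theorems).
\item Listing all stable agreements, deciding whether there are more than two, and estimating the size of the largest within a factor $o(n)$ all have worst-case cost $\varphi^{(1+o(1))n}$, in calls and in bits (Theorem~\ref{the:cost}).
\item If the market is one-to-many, or if its lattice is distributive, there are at most $3^{n/3}$ stable agreements. In one-to-many markets, detecting a compromise takes $3^{(1+o(1))n/3}$ calls in the worst case (Theorems~\ref{the:one_many} and~\ref{the:distributive}).
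\end{enumerate}
The upper bounds in the first three items apply to every two-sided market of coherent agents, since each side aggregates into one coherent function~\cite[Theorem~1]{Lehmann}. The matching lower bounds use two agents who sign many contracts with each other. They are not claimed for markets that allow only one contract per pair of agents.

\subsection{Plan of this paper}
Section~\ref{sec:problem} recalls the agreement problem and defines the measures of cost. Section~\ref{sec:tree} attaches a tree to a choice function and derives the upper bounds. Section~\ref{sec:construction} builds agreement problems with prescribed compromises, and Section~\ref{sec:lower} derives the lower bounds from them. Section~\ref{sec:special} treats one-to-many markets and distributive lattices. Section~\ref{sec:open} lists open problems and Section~\ref{sec:conclusion} concludes.

\section{Agreements and compromises} \label{sec:problem}
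\subsection{Definitions}
Let $X$ be a set of $n \geq 1$ contracts. We write $A+x$ for $A \cup \{x\}$ and $A-x$ for $A - \{x\}$.

\begin{definition}
A function $f : 2^{X} \rightarrow 2^{X}$ is {\em coherent} iff it satisfies
\begin{itemize}
\item {\bf (Contraction)} $f(A) \subseteq A$,
\item {\bf (IRC)} if $x \in A - f(A)$ then $f(A-x) \subseteq f(A)$,
\item {\bf (Substitutes)} if $x \in B \subseteq A$ and $x \in f(A)$ then $x \in f(B)$.
\end{itemize}
The set of contracts {\em desired} at $A$ is $D_{f}(A) = \{ x \in X - A \mid x \in f(A+x) \}$.
\end{definition}
Two coherent functions $f_{1}, f_{2}$ are given, and $D_{i}$ stands for $D_{f_{i}}$.
\begin{definition}
A set $A$ is a {\em stable agreement} iff $f_{1}(A) = f_{2}(A) = A$ and $D_{1}(A) \cap D_{2}(A) = \emptyset$.
\end{definition}
In the marriage problem, with men on side 1, $D_{1}(A)$ consists of the couples in which the man prefers the woman to his situation in $A$. The members of $D_{1}(A) \cap D_{2}(A)$ are the blocking pairs.

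Write $B \leq_{i} A$ iff $f_{i}(A \cup B) = f_{i}(A)$. We use three facts from~\cite{Lehmann}, where the complement of $D_{f}(A)$ is denoted $I_{f}(A)$.
\begin{itemize}
\item {\bf (Cumulativity)} If $f(A) \subseteq B \subseteq A$ then $f(B) = f(A)$. In particular $f(f(A)) = f(A)$ (Lemma~4 there).
\item {\bf (Order)} $B \leq_{i} A$ iff $B \cap D_{i}(A) = \emptyset$, and in that case $D_{i}(A) \subseteq D_{i}(B)$ (Lemma~13, items 1, 3 and 8).
\item {\bf (Lattice)} On stable agreements $\leq_{1}$ and $\leq_{2}$ are inverse partial orders and define a non-empty lattice. Its top and bottom can be found with $O(n)$ applications of $f_{1}$ and $f_{2}$ (Lemma~1, Corollary~1 and Theorems~2--4).
\end{itemize}

\begin{definition}
A {\em compromise} is a stable agreement that is neither the top nor the bottom of this lattice. We denote by $M(n)$ the largest number of stable agreements of two coherent functions on $n$ contracts, and by $M(n,k)$ the largest number of stable agreements of size $k$.
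\end{definition}
A compromise exists iff there are at least three stable agreements.

\subsection{Two measures of cost}
In the first model an algorithm knows $X$ and pays for each {\em call}, i.e., for each value $f_{i}(Y)$ that it requests. In the second, side $i$ knows all of $f_{i}$ and computes for free. The sides pay for each {\em bit} that they exchange, and both must learn the answer. Costs are worst-case. A randomized procedure uses shared random bits and must be correct with probability at least $2/3$ on every instance.

An algorithm that makes $q$ calls gives a protocol with $qn$ bits: both sides run it and the owner of $f_{i}$ announces each value of $f_{i}$.

\section{Listing all stable agreements} \label{sec:tree}
No contract outside a stable agreement is desired by both sides. One of the sides therefore desires at most half of those contracts. We shall see that a side has few fixpoints at which it desires so little, and that it can list them on its own. The other side then checks each of them with one call.

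\begin{lemma} \label{le:test}
Let $f_{1}(A) = A$. Then $A$ is a stable agreement iff $f_{2}(A \cup D_{1}(A)) = A$. The same holds with the sides exchanged.
\end{lemma}
\begin{proof}
If the equality holds, Cumulativity gives $f_{2}(A) = A$ and $f_{2}(A+x) = A$ for every $x \in D_{1}(A)$, so $A$ is a stable agreement. Conversely, let $A$ be a stable agreement. By Substitutes, a member of $D_{1}(A)$ chosen by $f_{2}$ from $A \cup D_{1}(A)$ would belong to $D_{2}(A)$. Hence $f_{2}(A \cup D_{1}(A)) \subseteq A$, and by Cumulativity this set is $f_{2}(A) = A$.
\end{proof}

\subsection{The tree of a choice function}
Fix an ordering of $X$ and a coherent $f$. The nodes of the {\em tree of $f$} are pairs $(K,D)$, of kept and dropped contracts, such that $K \subseteq f(X-D)$. The root is $(\emptyset,\emptyset)$. A node is a leaf if $K = f(X-D)$. Otherwise let $x$ be the first member of $f(X-D) - K$. The node then has two children: $(K+x, D)$, reached by {\em keeping} $x$, and $(K, D+x)$, reached by {\em dropping} $x$. The second child satisfies the required inclusion by Substitutes. The tree is finite because $K \cup D$ grows at each step.

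For a single man in the marriage problem, the tree goes down his list, dropping women until one is kept or none is left. In general it describes the removal of extreme points in the convex geometry associated with $f$~\cite{Koshevoy}.

\begin{lemma} \label{le:leaves}
The leaves of the tree of $f$ are exactly the pairs $(A, D_{f}(A))$ with $f(A) = A$.
\end{lemma}
\begin{proof}
Let $(K,D)$ be a leaf. Since $K = f(X-D)$, Cumulativity gives $f(K) = K$ and $f(K+x) = K$ for $x \notin K \cup D$. If $x \in D$, then $x$ was dropped at some ancestor $(K',D')$. There $x \in f(X-D')$ and $K+x \subseteq X-D'$, so $x \in f(K+x)$. Hence $D = D_{f}(K)$.

Now let $f(A) = A$. Descend from the root, keeping the contract under consideration iff it is in $A$. At the leaf reached, $f(X-D) = K \subseteq A \subseteq X-D$. By Cumulativity $A = f(A) = K$.
\end{proof}

Define the {\em charge} of a node $(K,D)$ as $|K| + 2|D|$. The next lemma is Kraft's inequality for two letters of lengths one and two.

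\begin{lemma} \label{le:kraft}
Give a node of charge $c$ the weight $\varphi^{-c}$. Any set of nodes, none of which is an ancestor of another, has total weight at most $1$.
\end{lemma}
\begin{proof}
The root has weight $1$. Since $\varphi^{-1} + \varphi^{-2} = 1$, the weight of an inner node is the sum of the weights of its children.
\end{proof}

\begin{lemma} \label{le:words}
For $k, m \geq 0$, at most $\binom{k+m}{k}$ leaves satisfy $|K| = k$ and $|D| \leq m$.
\end{lemma}
\begin{proof}
The path to such a leaf is a word with $k$ letters ``keep'' and at most $m$ letters ``drop''. Append ``drop'' until there are $m$ of them. The word of a leaf is not a prefix of the word of another leaf, so the extended words are distinct.
\end{proof}

\subsection{The upper bounds}
For $0 \leq k \leq n$ put
\[
U(n,k) \: = \: \binom{\lfloor (n+k)/2 \rfloor}{k} + \binom{\lfloor (n+k-1)/2 \rfloor}{k}.
\]

\begin{theorem} \label{the:upper}
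We have $M(n) \leq \varphi^{n}$ and $M(n,k) \leq U(n,k)$. A deterministic algorithm lists all stable agreements of two coherent functions with at most $11 \varphi^{n}$ calls.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:leaves} a stable agreement $A$ gives a leaf in the tree of $f_{i}$, of charge $c_{i}(A) = |A| + 2|D_{i}(A)|$. The sets $A$, $D_{1}(A)$ and $D_{2}(A)$ are pairwise disjoint, so
\begin{equation} \label{eq:charge}
c_{1}(A) + c_{2}(A) \leq 2n.
\end{equation}
By the inequality of arithmetic and geometric means, $\varphi^{-c_{1}(A)} + \varphi^{-c_{2}(A)} \geq 2\varphi^{-n}$. Summed over all stable agreements, the left side is at most $2$ by Lemma~\ref{le:kraft}. Hence there are at most $\varphi^{n}$ of them.

If $|A| = k$, then $|D_{1}(A)| + |D_{2}(A)| \leq n-k$. Therefore $|D_{1}(A)| \leq \lfloor (n-k)/2 \rfloor$ or $|D_{2}(A)| \leq \lfloor (n-k-1)/2 \rfloor$. Lemma~\ref{le:words} bounds the two cases by the two terms of $U(n,k)$. When $k = n$ the second case does not occur.

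The algorithm visits, in each of the two trees, all nodes of charge at most $n$. One call expands a node or shows that it is a leaf. At a leaf $(K,D)$, one call to the other function decides whether $K$ is a stable agreement, by Lemmas~\ref{le:test} and~\ref{le:leaves}. Charges increase along every path, so by~(\ref{eq:charge}) each stable agreement is met in at least one tree. By Lemma~\ref{le:kraft} a tree has at most $\varphi^{c}$ nodes of charge $c$. The number of calls is thus at most $4 \sum_{c=0}^{n} \varphi^{c} < 4 \varphi^{n+2} < 11 \varphi^{n}$.
\end{proof}

For $1 \leq k \leq n-2$, $U(n,k)$ is the number of facets of the cyclic polytope with $n$ vertices in dimension $n-k$, i.e., the bound in McMullen's Upper Bound Theorem~\cite{McMullen}. The split into two halves is the one used in proofs of that theorem, see~\cite{AK}. Here the two parties take the place of the two directions of a shelling.

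\section{Agreement problems with prescribed compromises} \label{sec:construction}
\subsection{Admission rules}
It is convenient to describe a side by the contracts, offered or not, that it would accept when it is offered $Y$.

\begin{definition}
An {\em admission rule} is a function $G : 2^{X} \rightarrow 2^{X}$ such that
\begin{enumerate}
\item[(a)] if $Y \subseteq Z$ then $G(Z) \subseteq G(Y)$, and
\item[(b)] if $x \notin G(Y)$ then $G(Y-x) = G(Y)$.
\end{enumerate}
It defines the choice function $f(Y) = Y \cap G(Y)$.
\end{definition}

\begin{lemma} \label{le:rule}
This function $f$ is coherent and $D_{f}(A) = G(A) - A$. If $f_{1}$ and $f_{2}$ are defined by admission rules $G$ and $H$, then $A$ is a stable agreement iff $A = G(A) \cap H(A)$.
\end{lemma}
\begin{proof}
Contraction is clear, (a) gives Substitutes and (b) gives IRC. Let $x \notin A$. If $x \in G(A+x)$ then $x \in G(A)$ by (a). If $x \notin G(A+x)$ then $x \notin G(A)$ by (b). This proves the formula for $D_{f}$. So $A$ is fixed by both functions iff $A \subseteq G(A) \cap H(A)$, and no contract is desired by both iff the reverse inclusion holds.
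\end{proof}

We shall sometimes {\em pad} a problem with new contracts that have no influence on the rules. Each new contract is either always admitted by both sides or never admitted by either. By Lemma~\ref{le:rule}, the only effect is to add the contracts of the first kind to every stable agreement.

\subsection{The two choice functions}
Fix integers $p \geq 1$, $w \geq 2p$ and $t \geq 1$, and a set $W$ of $w$ tasks. A contract orders one task in one of the periods $0, \ldots, t$, so that $X = \{0, \ldots, t\} \times W$. Let $B_{j} = \{j\} \times W$. For $Y \subseteq X$ let $Y_{j} = \{ u \in W \mid (j,u) \in Y \}$.

\begin{definition}
A {\em schedule} is a sequence $P = (P_{1}, \ldots, P_{t})$ of $p$-element subsets of $W$ in which consecutive sets are disjoint. With $P_{0} = P_{t+1} = \emptyset$, it defines a set $A^{P} \subseteq X$ by
\[
A^{P}_{j} \: = \: W - (P_{j} \cup P_{j+1}), \qquad 0 \leq j \leq t.
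\]
\end{definition}
One may think of $P_{j}$ as the tasks suspended during periods $j-1$ and $j$. The set $A^{P}$ determines $P$, since $P_{j+1} = (W - P_{j}) - A^{P}_{j}$. If $\cP$ is the set of schedules, then
\begin{equation} \label{eq:schedules}
|\cP| = \binom{w}{p} \binom{w-p}{p}^{t-1} \geq \binom{w-p}{p}^{t},
\qquad |X - A^{P}| = 2tp.
\end{equation}

Side 1 holds a set $S \subseteq \cP$ of schedules that it approves. Offered $Y$, it reads the periods from first to last and computes sets $G_{0}, \ldots, G_{t} \subseteq W$. It starts with $G_{0} = W$. At step $j = 0, \ldots, t-1$ it forms the set $Q_{j+1} = G_{j} - Y_{j}$ of tasks that it admits in period $j$ but is not offered.
\begin{enumerate}
\item If $|Q_{j+1}| > p$, it sets $G_{i} = W$ for all $i > j$ and stops.
\item If $|Q_{j+1}| < p$, it sets $G_{i} = \emptyset$ for all $i > j$ and stops.
\item If $|Q_{j+1}| = p$, it sets $G_{j+1} = W - Q_{j+1}$, with one exception: if $j = t-1$ and $(Q_{1}, \ldots, Q_{t}) \notin S$, it sets $G_{t} = \emptyset$.
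\end{enumerate}
Let $G(Y) = \{ (j,u) \mid u \in G_{j} \}$. In words, a side that lacks much takes every later contract and a side that lacks little takes none. Only at the threshold does it matter which tasks are lacking.

Side 2 holds a set $T \subseteq \cP$ and does the same from last to first. It starts with $H_{t} = W$. At step $j = t, \ldots, 1$ it forms $R_{j} = H_{j} - Y_{j}$. If $|R_{j}| > p$ it sets $H_{i} = W$ for all $i < j$ and stops. If $|R_{j}| < p$ it sets $H_{i} = \emptyset$ for all $i < j$ and stops. Otherwise it sets $H_{j-1} = W - R_{j}$, except that $H_{0} = \emptyset$ if $j = 1$ and $(R_{1}, \ldots, R_{t}) \notin T$. Let $H(Y) = \{ (j,u) \mid u \in H_{j} \}$.

The third case looks like a complementarity, since a task lacking in one period is refused in the next. It is harmless because two different sets of size $p$ are never included in one another.

\begin{lemma} \label{le:GH}
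For any $S, T \subseteq \cP$, $G$ and $H$ are admission rules.
\end{lemma}
\begin{proof}
By symmetry it is enough to consider $G$. The computation uses $Y_{j}$ only through $G_{j} - Y_{j}$, and only after $G_{j}$ has been fixed. This gives (b).

For (a) let $Y \subseteq Z$. If the two computations form the same sets $Q_{j+1}$ at all their steps, then $G(Y) = G(Z)$. Otherwise let $j$ be the first step at which they differ. They agree on $G_{0}, \ldots, G_{j}$, so $Q_{j+1}(Z)$ is a proper subset of $Q_{j+1}(Y)$. Hence $|Q_{j+1}(Y)| > p$ or $|Q_{j+1}(Z)| < p$. In the first case $G(Y)$ contains all contracts of the periods after $j$. In the second $G(Z)$ contains none of them. In both cases $G(Z) \subseteq G(Y)$.
\end{proof}

Let $f_{1}^{S}$ and $f_{2}^{T}$ be the coherent functions defined by $G$ and $H$.

\subsection{Their stable agreements}
\begin{theorem} \label{the:prescribed}
For any $S, T \subseteq \cP$, the stable agreements of $f_{1}^{S}$ and $f_{2}^{T}$ are $B_{0}$, $B_{t}$ and the sets $A^{P}$ with $P \in S \cap T$. The latter sets are exactly the compromises.
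\end{theorem}
\begin{proof}
We use the criterion of Lemma~\ref{le:rule}. On the offer $B_{0}$ we have $Q_{1} = \emptyset$ and $R_{t} = W$. So $G(B_{0}) = B_{0}$ and $H(B_{0}) = X$, and $B_{0}$ is a stable agreement. It is the best one for side 1, because $f_{1}^{S}(Y) = B_{0}$ for all $Y \supseteq B_{0}$. Symmetrically, $B_{t}$ is the best stable agreement for side 2.

Let $P \in S \cap T$. On the offer $A^{P}$, induction along the two computations gives $Q_{j} = R_{j} = P_{j}$ for $1 \leq j \leq t$, and $G_{j} = W - P_{j}$ and $H_{j} = W - P_{j+1}$ for $0 \leq j \leq t$. So $G(A^{P}) \cap H(A^{P}) = A^{P}$. This set differs from $B_{0}$ and $B_{t}$, since $A^{P}_{0}$ is neither $W$ nor empty.

Conversely, let $A$ be a stable agreement other than $B_{0}$ and $B_{t}$, and run both computations on $A$. We have $A_{j} = G_{j} \cap H_{j}$ for all $j$. In particular $A_{t} = G_{t}$ and $A_{0} = H_{0}$.

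If $A_{0} = W$, then $Q_{1} = \emptyset$ and $G(A) = B_{0}$, so $A = B_{0}$, which is excluded. If $A_{t} = \emptyset$, then $R_{t} = W$, so $A_{0} = H_{0} = W$, which has just been excluded. Symmetrically, $A_{t} \neq W$ and $A_{0} \neq \emptyset$.

Thus $G_{t}$ is neither $W$ nor empty. This happens only if side 1 meets the third case at every step and $P = (Q_{1}, \ldots, Q_{t})$ belongs to $S$. For $j < t$ we then have $A_{j} \subseteq G_{j} = W - P_{j}$ and $G_{j} - A_{j} = P_{j+1}$. Also $A_{t} = W - P_{t}$. Hence $A = A^{P}$. The same argument applied to $H_{0}$ gives $A = A^{P'}$ with $P' \in T$. Since $A$ determines its schedule, $P = P' \in S \cap T$.
\end{proof}

\section{The lower bounds} \label{sec:lower}
\subsection{The number of stable agreements}
\begin{lemma} \label{le:many}
Let $2 \leq w \leq n/2$ and $t = \lfloor n/w \rfloor - 1$. For some $p$ with $1 \leq p \leq w/2$, the construction uses at most $n$ contracts and
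\[
|\cP| \: \geq \: \varphi^{n-2w} (\varphi w)^{-n/w}.
\]
\end{lemma}
\begin{proof}
The sum of $\binom{w-p}{p}$ over $0 \leq p \leq w/2$ is the Fibonacci number $F_{w+1} \geq \varphi^{w-1}$. It has at most $w$ terms, and the term $p = 0$ does not exceed the term $p = 1$. So $\binom{w-p}{p} \geq \varphi^{w}/(\varphi w)$ for some $p \geq 1$. Apply~(\ref{eq:schedules}), with $tw \geq n - 2w$ and $t \leq n/w$.
\end{proof}

\begin{theorem} \label{the:lower}
We have $M(n) \geq \varphi^{n} e^{-O(\sqrt{n \log n})}$, and therefore $M(n)^{1/n} \rightarrow \varphi$. Uniformly in $0 \leq k \leq n$, we have $M(n,k) \geq U(n,k) \, n^{-O(\sqrt{n})}$.
\end{theorem}
\begin{proof}
Take $S = T = \cP$ in Theorem~\ref{the:prescribed}. The first claim follows from Lemma~\ref{le:many} with $w = \lceil \sqrt{n \ln n} \, \rceil$, after padding to $n$ contracts.

We turn to the second claim. If $\min(k, n-k) \leq 5\sqrt{n}$, then $U(n,k) \leq 2\binom{n}{k} \leq 2 n^{5\sqrt{n}}$, and $M(n,k) \geq 1$ suffices. Otherwise put
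\[
t = \lfloor \sqrt{n} \rfloor, \quad
p = \left\lfloor \frac{n-k}{2t} \right\rfloor, \quad
z = \left\lfloor \frac{k-2p}{t+1} \right\rfloor, \quad
w = z + 2p.
\]
Both $p$ and $z$ are positive and $O(\sqrt{n})$. Every $A^{P}$ contains $(t+1)z + 2p \leq k$ contracts and omits $2tp \leq n-k$. We may thus pad to $n$ contracts so that all these agreements have size $k$.

Let $h$ be the binary entropy function. The standard estimates $2^{a h(b/a)}/(a+1) \leq \binom{a}{b} \leq 2^{a h(b/a)}$ and~(\ref{eq:schedules}) give
\[
M(n,k) \: \geq \: \binom{z+p}{p}^{t} \: \geq \: (n+1)^{-t} \binom{tz+tp}{tp}.
\]
Let $m = \lfloor (n-k)/2 \rfloor$. The differences $k - tz$ and $m - tp$ are non-negative and $O(\sqrt{n})$. One therefore passes from $\binom{tz+tp}{tp}$ to $\binom{k+m}{m}$ by $O(\sqrt{n})$ unit increases of $a$ or $b$ in $\binom{a+b}{b}$. Each multiplies the coefficient by at most $n$. Finally $U(n,k) \leq 2\binom{k+m}{m}$.
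\end{proof}

The choice functions used in this proof can be evaluated in polynomial time.

\subsection{The cost of a compromise}
We use the following theorem of Kalyanasundaram and Schnitger~\cite{KaSc}, see also~\cite{Razborov}. If two players each hold a subset of an $N$-element set, any randomized protocol that decides, with error at most $1/3$, whether the subsets are disjoint exchanges $\Omega(N)$ bits in the worst case.

Let $V$ be the size of the largest stable agreement. To {\em estimate $V$ within a factor $\rho$} is to output a number between $V/\rho$ and $V$. A factor $n$ is achieved by the size of any stable agreement. Indeed, by Substitutes every member of a stable agreement lies in $D_{1}(\emptyset) \cap D_{2}(\emptyset)$, so the empty set is stable only when $V = 0$.

\begin{theorem} \label{the:cost}
The following hold for agreement problems with two coherent functions on $n$ contracts, whether one counts calls or bits, and with or without randomization.
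\begin{enumerate}
\item The cost of deciding whether a compromise exists, and that of listing all stable agreements, lie between $\varphi^{n} e^{-O(\sqrt{n \log n})}$ and $11 n \varphi^{n}$.
\item If $1 \leq \rho(n) = o(n)$, the cost of estimating $V$ within a factor $\rho(n)$ is $\varphi^{(1+o(1))n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{the:upper}. Since a call can be replaced by $n$ bits, it is enough to prove the lower bounds for randomized protocols.

Take the construction of Lemma~\ref{le:many}, padded to $n$ contracts with contracts that are never admitted. A player who holds $S \subseteq \cP$ can play the part of $f_{1}^{S}$ without communication, and a player who holds $T$ that of $f_{2}^{T}$. By Theorem~\ref{the:prescribed} there is a compromise iff $S \cap T \neq \emptyset$. Deciding this takes $\Omega(|\cP|)$ bits. The choice $w = \lceil \sqrt{n \ln n} \, \rceil$ proves the first item.

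For the second item take $w = \lceil \sqrt{n/\rho} \, \rceil$. Then $w \rightarrow \infty$ and $w \leq \rho w = o(n)$, so $|\cP| \geq \varphi^{n-o(n)}$. The sets $A^{P}$ have a common size $k$, and $\binom{n}{k} \geq |\cP|$. For $k \leq n/10$ we would have $\binom{n}{k} \leq (10e)^{n/10} < 1.4^{n}$. Hence $k > n/10 > \rho w$ for large $n$. If $S$ and $T$ are disjoint then $V = w$, and otherwise $V > \rho w$. An estimate within a factor $\rho$ therefore decides disjointness.
\end{proof}

In these instances the two extremal agreements do not depend on $S$ and $T$. Knowing them in advance is of no help to the parties.

\section{Two special cases} \label{sec:special}
Split the contracts into triples, and let each side pick its best offered contract in each triple, the two sides having opposite rankings. The stable agreements are the $3^{n/3}$ sets that have one contract in each triple. This market is one-to-many and its lattice is a product of chains. We now show that neither one-to-many markets nor distributive lattices allow more. Both proofs use the inequality $d \leq 3^{d/3}$, valid for all positive integers $d$.

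\subsection{One-to-many matching}
Call a problem {\em one-to-many} if, as in~\cite{HM}, the contracts are partitioned among doctors, each doctor strictly ranks his or her acceptable contracts, and $f_{2}$ picks the best acceptable offer of each doctor, if any. The function $f_{1}$ is any coherent function. We assume that the doctors' rankings are known to the algorithm.

\begin{theorem} \label{the:one_many}
A one-to-many problem has at most $3^{n/3}$ stable agreements, and they can be listed with at most $3^{n/3}$ calls. Deciding whether a compromise exists requires $\Omega(3^{n/3}/n)$ calls in the worst case, even with randomization.
\end{theorem}
\begin{proof}
Consider the doctors with non-empty rankings, of lengths $d_{1}, d_{2}, \ldots$. For a stable agreement $A$, the set $Y = A \cup D_{2}(A)$ consists of a non-empty initial segment of each of these rankings. There are $\prod_{i} d_{i} \leq 3^{n/3}$ such sets $Y$, and $A = f_{1}(Y)$ by Lemma~\ref{le:test}. To list the stable agreements, compute $A = f_{1}(Y)$ for each such $Y$ and retain it iff $f_{2}(A) = A$ and $Y = A \cup D_{2}(A)$.

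For the lower bound we may assume, by padding with unacceptable contracts, that $n = 3r+2$ with $r \geq 1$. Doctor $i \leq r$ has contracts $(i,0), (i,1), (i,2)$ and prefers a higher second coordinate, the wage. One more doctor has contracts $a$ and $b$ and prefers $b$. All these contracts are acceptable to the doctors. Choose $s < 2r$ such that the set $L$ of vectors in $\{0,1,2\}^{r}$ with sum $s$ has at least $(3^{r}-1)/(2r)$ members, and let $S \subseteq L$.

For an offer $Y$ let $v_{i}(Y)$ be the least $\ell \in \{0,1\}$ with $(i,\ell) \in Y$, or $2$ if there is none. Let $A^{0} = \{ a, (1,0), \ldots, (r,0) \}$. Define the rule of side 1 as follows.
\begin{enumerate}
\item If $a \in Y$, then $G(Y) = A^{0}$.
\item If $a \notin Y$ and $\sum_{i} v_{i}(Y) > s$, then $G(Y) = X$.
\item Otherwise $G(Y)$ consists of $a$, of all $(i,\ell)$ with $\ell \leq v_{i}(Y)$, and of $b$ if $v(Y) \in S$.
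\end{enumerate}
To check (a), let $Y \subseteq Z$, so that $v(Z) \leq v(Y)$ coordinatewise. The inclusion is clear if $Z$ is in the first case or $Y$ is in the second. Otherwise both are in the third case, where $v(Z) \in S$ forces $v(Y) = v(Z)$, and the inclusion follows. For (b), removing a contract that is not admitted never removes $a$, and in the third case it does not change $v$. So $G$ is an admission rule.

The contracts of $A^{0}$ are always admitted, so in a stable agreement $A$ each doctor holds exactly one contract. If $a \in A$, then $A = A^{0}$, which is indeed stable. Otherwise $A = \{ b, (1,v_{1}), \ldots, (r,v_{r}) \}$ with $v = v(A)$, and $b \in G(A)$ requires $v \in S$ or $\sum_{i} v_{i} > s$. When $v \in S$ this set is a stable agreement: side 1 desires only $a$ and lower wages, and the doctors desire only higher wages. When $\sum_{i} v_{i} > s$ side 1 desires every other contract, so the set is stable iff $v = (2, \ldots, 2)$.

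There are thus $|S| + 2$ stable agreements, and a compromise exists iff $S \neq \emptyset$. The answer to a call depends on the membership in $S$ of at most one vector, which is determined by the call. Computing the disjunction of $|L|$ bits takes $\Omega(|L|)$ queries, even with randomization.
\end{proof}

\subsection{Distributive lattices}
Lehmann asks when the lattice of stable agreements is distributive. A known sufficient condition is that both sides satisfy $|f_{i}(Y)| \leq |f_{i}(Z)|$ for $Y \subseteq Z$~\cite{Alkan, Fleiner}. The next theorem gives a necessary condition. Its last step, counting along chains, is familiar from the marriage problem, see for instance~\cite{Xu}. Here no agents are available to supply the chains, and they are obtained from distributivity alone.

\begin{theorem} \label{the:distributive}
If the lattice of stable agreements of two coherent functions on $n$ contracts is distributive, it has at most $3^{n/3}$ elements.
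\end{theorem}
\begin{proof}
Write $\leq$ for $\leq_{2}$. By the facts Order and Lattice, stable agreements satisfy
\[
A \leq B \ \iff \ A \cap D_{2}(B) = \emptyset \ \iff \ B \cap D_{1}(A) = \emptyset,
\]
and along this order $D_{1}$ increases and $D_{2}$ decreases.

Let $J$ be one of the $r$ join-irreducible elements. By distributivity there is a largest element $J^{*}$ that does not satisfy $J \leq J^{*}$. We may therefore choose $x_{J} \in J^{*} \cap D_{1}(J)$ and $y_{J} \in J \cap D_{2}(J^{*})$. Note that $x_{J} \notin D_{1}(J^{*})$ and $y_{J} \notin D_{2}(J)$. Every stable agreement $C$ satisfies $J \leq C$ or $C \leq J^{*}$, so monotonicity gives
\[
x_{J} \in D_{1}(C) \ \iff \ J \leq C \ \iff \ y_{J} \notin D_{2}(C).
\]
Hence both $J \mapsto x_{J}$ and $J \mapsto y_{J}$ are injective.

Draw an arc from $J$ to $J'$ whenever $y_{J} = x_{J'}$. This contract is in $D_{1}(J')$, hence not in $D_{2}(J')$, so $J \leq J'$. It belongs to $J$ and not to $J'$, so $J \neq J'$. At most one arc enters and at most one leaves each element. The arcs therefore split the join-irreducible elements into chains, say of sizes $l_{1}, \ldots, l_{c}$, and there are $r-c$ arcs. The number of distinct contracts among the $x_{J}$ and $y_{J}$ is
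\[
2r - (r-c) \: = \: \sum_{i} (l_{i}+1) \: \leq \: n.
\]
An element of the lattice is determined by the join-irreducible elements below it, and these form an initial segment of each chain. So the lattice has at most $\prod_{i} (l_{i}+1) \leq 3^{n/3}$ elements.
\end{proof}

\section{Open problems and future work} \label{sec:open}
\begin{enumerate}
\item The exponential rate of $M(n)$ is settled, but its lower-order term is not. Does $\varphi^{n}/M(n)$ grow faster than every polynomial?
\item For fixed $k \geq 3$, how close is $M(n,k)$ to $U(n,k)$? For $k = 1, 2$ they are equal, to $n$ and $\lfloor n^{2}/4 \rfloor$ respectively, as is seen by splitting $X$ evenly into $k$ groups with opposite rankings.
\item What is the growth rate for many-to-many markets of coherent agents with at most one available contract per pair of agents? It lies between the rate $2^{1/4}$ of marriage~\cite{Xu} and $\varphi$.
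\item What is the growth rate when only one side is required to satisfy $|f(Y)| \leq |f(Z)|$ for $Y \subseteq Z$? It lies between $3^{1/3}$ and $\varphi$.
\end{enumerate}

\section{Conclusion} \label{sec:conclusion}
Two coherent parties can find the best stable agreement of either one with linearly many calls. Between these two agreements there may be none or as many as $\varphi^{n-o(n)}$ others, and the total never exceeds $\varphi^{n}$. In the worst case, learning whether there is a single compromise costs as much, up to a subexponential factor, as listing them all. More than $3^{n/3}$ stable agreements are possible only when the market is not one-to-many and its lattice is not distributive.

\end{document}
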